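# Termination and Rate of Convergence for Greenstadt's Variational Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bard proved that one of Greenstadt's variational corrections, the one weighted by the current matrix $H_k$, solves a quadratic problem in $N$ variables with $N$ exact line searches. We extend this theorem to other weights. On a quadratic, termination survives any mixture of weights for which the steps are defined, provided that $N$ of the corrections belong to Broyden's family. The main result concerns a constant positive-definite weight $M$, as in Greenstadt's second formula, with exact searches and $N\ge3$. Suppose that the iterates tend to a minimizer $x^*$ at which the Hessian $G$ is positive definite and Hölder continuous, and that $H_k$ and $H_k^{-1}$ stay bounded. Then $H_k$ converges, and
$$\limsup |x_k-x^*|^{1/k^2}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/(4(N-2))},$$
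where $\kappa$ is the condition number of $M^{1/2}GM^{1/2}$. The assumptions on the iterates hold if $H_0\succeq G^{-1}$ and either the function is quadratic or $x_0$ is close to $x^*$. For every $N\ge 3$ and $\kappa>1$, quadratic examples show that the power $k^2$ is exact and that the exponent on the right is optimal within a factor of ten.

**1. The Variational Corrections.** A variable-metric method for minimizing a function $f$ of $N$ variables carries a point $x_k$ and a symmetric estimate $H_k$ of the inverse Hessian. With $g_k=\nabla f(x_k)$, a step with exact line search is

$$\sigma_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+\sigma_k,\qquad g_{k+1}^T\sigma_k=0.\tag{1-1}$$

The number $\alpha_k$ may have either sign. Put

$$y_k=g_{k+1}-g_k,\qquad r_k=\sigma_k-H_ky_k.\tag{1-2}$$

Greenstadt [1] determined the symmetric correction $E_k=H_{k+1}-H_k$ which gives $H_{k+1}y_k=\sigma_k$ and minimizes $\operatorname{Tr}(M_k^{-1}E_kM_k^{-1}E_k)$. It is

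$$E_k=r_kc_k^T+c_kr_k^T-(y_k^Tr_k)\,c_kc_k^T,\qquad c_k=\frac{M_ky_k}{y_k^TM_ky_k}.\tag{1-3}$$

We call the symmetric matrix $M_k$ the *weight*. A *run* is a sequence produced by (1-1)–(1-3) with $\sigma_k\neq0$ and $y_k^TM_ky_k\ne0$ at each step.

Two weights were proposed in [1], namely $M_k=H_k$ ("Var I") and $M_k=I$ ("Var II"). In the appendix to [1], Bard followed Fletcher and Powell [2] in proving that Var I, applied to a quadratic with Hessian $G$, gives $g_N=0$ and $H_N=G^{-1}$. His theorem does not cover Var II.

Var I belongs to the family of Broyden [3], whose connection with (1-3) was worked out by Goldfarb [4]. Much is known about that family. All its members have quadratic termination; a recent treatment which admits indefinite $G$ is [6]. Kolda, O'Leary and Nazareth [5] showed that skipping $p$ corrections delays termination by at most $p$ steps. On smooth nonquadratic functions, termination leads to $N$-step quadratic convergence, as in Burmeister [14].

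A constant weight generally takes us outside Broyden's family, and these results then do not apply. What remains is the theory of least-change updates of Broyden, Dennis and Moré [7] (see also [8]), which gives local superlinear convergence. Explicit bounds of the form $(C/k)^{k/2}$ have been proved for related methods in [9], [10], [11]. Such a bound guarantees a number of correct digits of order $k\log k$, and we know of nothing stronger for Var II. Convergence of the matrices was proved for the DFP and BFGS methods with unit steps by Ge and Powell [12]; see also Boggs and Tolle [13].

In Section 2 we extend Bard's theorem to mixtures of weights. In Section 3 we state the main result: with a constant weight, and under boundedness assumptions discussed in Section 4, the matrices converge and the number of correct digits grows at least like $k^2$. In Section 5 we show that this order is exact, and that its dependence on the dimension and the conditioning is correct up to an absolute factor. The proof of the main result is in the Appendix.

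We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

**2. Weights Which Give Termination.** Let $f$ be quadratic, with nonsingular Hessian $G$ and stationary point $x^*$, and put $F_k=H_k-G^{-1}$. Since $y_k=G\sigma_k$, we have $r_k=-F_ky_k$, and (1-3) takes the familiar form

$$F_{k+1}=R_kF_kR_k^T,\qquad R_k=I-c_ky_k^T.\tag{2-1}$$

Call step $k$ *adapted* if $M_ky_k$ is a linear combination of $\sigma_k$ and $H_ky_k$. Such a step makes a correction from Broyden's family. Every step of Var I is adapted.

**THEOREM 1.** *Let $f$ be quadratic with nonsingular Hessian, and consider a run with any $x_0$, any symmetric $H_0$, and any weights. If $p$ of the first $k$ steps are adapted, then $x_k-x^*$ and the columns of $H_k-G^{-1}$ lie in a common subspace of dimension at most $N-p$. In particular, $x_k=x^*$ and $H_k=G^{-1}$ once $N$ adapted steps have been made, whether or not they are consecutive.*

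*Proof.* Let $\mathcal W_0=\mathbb R^N$ and $\mathcal W_{k+1}=R_k\mathcal W_k$. Suppose that $\mathcal W_k$ contains $x_k-x^*$ and the columns of $F_k$. It then contains
$$\sigma_k=-\alpha_k(x_k-x^*+F_kg_k),\qquad H_ky_k=\sigma_k+F_ky_k,$$
and hence $x_{k+1}-x^*$. Since $y_k^T(x_{k+1}-x^*)=\sigma_k^Tg_{k+1}=0$, the last vector is fixed by $R_k$, and so lies in $\mathcal W_{k+1}$. By (2-1), so do the columns of $F_{k+1}$.

The dimension of $\mathcal W_k$ never increases. At an adapted step $0\ne c_k\in\mathcal W_k$ and $R_kc_k=0$, so the dimension decreases. ∎

Bard's theorem is the case $M_k=H_k$. The argument is elementary, and resembles O'Leary's use of shrinking subspaces for Broyden's nonsymmetric method [15]. It also suggests what to expect when no step is adapted: the dimension need not fall, but volumes should shrink.

**3. Constant Weights.** From now on $M_k=M$ is constant and positive definite. We allow $f$ to be nonquadratic, assuming that it is twice continuously differentiable near $x^*$ and that, for some $L\ge0$ and $\nu>0$,

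$$\nabla f(x^*)=0,\qquad G=\nabla^2f(x^*)\succ0,\qquad \|\nabla^2f(x)-G\|\le L|x-x^*|^\nu.\tag{3-1}$$

Let $\kappa$ be the ratio of the extreme eigenvalues of $M^{1/2}GM^{1/2}$, and put

$$e_k=|x_k-x^*|,\qquad \omega=\frac{\kappa-1}{\kappa+1},\qquad \theta=\frac{\kappa-1}{\sqrt{\kappa^2+1}}.\tag{3-2}$$

Thus $\theta^2=2\omega^2/(1+\omega^2)\le\omega<1$. An infinite run is *regular* if $x_k\to x^*$ and if, for large $k$, the matrices $H_k$ and $H_k^{-1}$ are bounded. They need not be positive definite.

**THEOREM 2.** *Let $N\ge3$, let (3-1) hold, and consider a regular run with a constant positive-definite weight. Then $\sum\|H_{k+1}-H_k\|<\infty$, so that $H_k$ has a limit $H_\infty$, and*

$$\limsup_{k\to\infty}e_k^{1/k^2}\le\theta^{1/(2(N-2))}\le\omega^{1/(4(N-2))}.\tag{3-3}$$

*More precisely, let $n$ be the dimension of the null space of $H_\infty-G^{-1}$. If $n\ge3$, then $N$ may be replaced by $n$ in (3-3). If $n\le2$, the left side of (3-3) is zero.*

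Both of Bard's conclusions therefore have a counterpart. Termination is replaced by (3-3), whose right side tends to zero as $\kappa\to1$. As for the matrices, either $H_k\to G^{-1}$, or the points obey the bound belonging to a smaller dimension.

We record the identities on which the proof rests. The substitution $x=M^{1/2}\tilde x$, $H=M^{1/2}\tilde HM^{1/2}$ turns the weight into $I$ and the Hessian into $M^{1/2}GM^{1/2}$. It preserves regularity and the left side of (3-3). *We therefore take $M=I$ in all proofs.* Define

$$F_k=H_k-G^{-1},\quad u_k=\frac{y_k}{|y_k|},\quad P_k=I-u_ku_k^T,\quad \rho_k=\frac{|r_k|}{|y_k|},\quad z_k=\frac{\sigma_k-G^{-1}y_k}{|y_k|}.\tag{3-4}$$

For a unit vector $u$, the matrix $wu^T+uw^T-(u^Tw)uu^T$ has squared Frobenius norm $2|w|^2-(u^Tw)^2$. Hence (1-3) gives

$$\frac{r_k}{|y_k|}=z_k-F_ku_k,\qquad \|E_k\|_F\le\sqrt2\,\rho_k,\qquad \|F_{k+1}-P_kF_kP_k\|_F\le\sqrt2\,|z_k|.\tag{3-5}$$

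On a quadratic, $z_k=0$.

**4. Conditions for Stability.** Greenstadt observed that Var II can lose positive definiteness. The next result gives starting matrices for which this cannot happen. For quadratics, it also reduces regularity to a single condition.

**PROPOSITION.** *Let (3-1) hold, and let the weight $M$ be constant and positive definite.*

(a) *Suppose that $H_0\succeq G^{-1}-\beta M\succ0$ for some $\beta\ge0$. Let $f$ be quadratic and $x_0$ arbitrary, or else let $x_0$ be sufficiently close to $x^*$. If each search takes the first minimum in the downhill direction, then every $H_k$ is positive definite, and the run either reaches $x^*$ or is regular.*

(b) *If $f$ is quadratic, then every infinite run, from any $x_0$ and any symmetric $H_0$, is regular unless $\det H_k\to0$.*

Part (a) includes all $H_0\succeq G^{-1}$ and all $H_0$ near $G^{-1}$.

*Proof of* (a). Let $2a>0$ be the least eigenvalue of $G^{-1}-\beta I$. The operation $F\mapsto P_kFP_k$ preserves the inequality $F\succeq-\beta I$ and does not increase norms. By (3-5), as long as $\sqrt2\sum_{j<k}|z_j|\le a$, we have

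$$aI\preceq H_k\preceq(\|G^{-1}\|+\|F_0\|+a)I.\tag{4-1}$$

While (4-1) holds, the angle between $-H_kg_k$ and $-g_k$ is bounded away from a right angle. The iterates remain in a sublevel neighborhood of $x^*$ on which $f$ is strongly convex, and each search reduces $f-f(x^*)$ by a fixed factor. Since $|z_j|=O(e_j^\nu)$, it follows that $\sum_{j\le k}|z_j|\le Ce_0^\nu$, with $C$ independent of $k$ and $x_0$. For small $e_0$ this closes the induction. On a quadratic $z_j=0$, and $e_0$ is unrestricted. ∎

Part (b) is proved at the end of the Appendix.

**5. Slowly Converging Examples.** We now show that (3-3) cannot be improved in order, even on quadratics.

**THEOREM 3.** *Let $N\ge3$, let $M$ be constant and positive definite, and let $f(x)=\frac12x^TGx$.*

(a) *For every positive-definite $G$ with $\kappa>1$ there is a regular run in which all $H_k$ are positive definite, $H_k\to G^{-1}$, and $e_k^{1/k^2}$ has a positive limit.*

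(b) *For every prescribed $\kappa>1$, one can choose $G$ and such a run so that the limit is $\sqrt{(\kappa-1)/(\kappa+2)}$. If $N\ge4$, one can also choose them so that it is $\omega^{1/(2\lfloor N/4\rfloor)}$.*

We shall construct cycles of the equations which result when $H-G^{-1}$ is infinitesimal, and then perturb them into true runs. Write $P(s)$ for the orthogonal projector whose null space is spanned by $Gs$. A *cycle* of length $p$ and multiplier $\lambda$, where $0<|\lambda|<1$, consists of symmetric matrices $\hat F_0,\dots,\hat F_p$ and nonzero vectors $s_0,\dots,s_p$ with two properties. First, for $0\le i<p$,

$$\hat F_{i+1}=P(s_i)\hat F_iP(s_i),\qquad s_i^TGs_{i+1}=0,\qquad \hat F_iGs_i=a_is_i+b_is_{i+1},\quad b_i\ne0.\tag{5-1}$$

Second, for some orthogonal $U$ commuting with $G$,

$$\hat F_p=\lambda U\hat F_0U^T,\qquad s_p=Us_0.\tag{5-2}$$

**LEMMA 1.** *If a cycle exists, there is an infinite run with all $H_k\succ0$, $H_k\to G^{-1}$, and $e_k^{1/k^2}\to|\lambda|^{1/(2p)}$.*

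*Proof.* Let $H=G^{-1}+\epsilon F$, and put
$$s=x+\epsilon FGx,\qquad Q=I-\frac{ss^TG}{s^TGs}.$$
One step leads from $x$ to $Qx=-\epsilon QFGx$, and replaces $F$ by $P(s)FP(s)$. If $[x]$ denotes the line through $x$, the step is thus described by
$$\Phi_\epsilon(F,[x])=\big(P(s)FP(s),\,[QFGx]\big).$$
Since $b_i\ne0$, this map is smooth in $(\epsilon,F,[x])$ near $(0,\hat F_i,[s_i])$. It sends that point to $(\hat F_{i+1},[s_{i+1}])$.

Let $\Theta_\epsilon$ be the $p$th iterate of $\Phi_\epsilon$, followed by $(F,[x])\mapsto(\lambda^{-1}U^TFU,[U^Tx])$. Then $\Theta_0$ fixes $(\hat F_0,[s_0])$. In local coordinates $w$ centered there, we solve

$$w_{j+1}-\Theta_{\lambda^j\epsilon}(w_j)=0\qquad(j\ge0)\tag{5-3}$$

by the method of Lyapunov and Perron. Let $A$ be the derivative of $\Theta_0$ at $0$. Choose $\tau\in(|\lambda|,1)$ different from the moduli of its eigenvalues, and let $\pi_-$, $\pi_+$ be its spectral projectors for moduli below and above $\tau$.

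On the space of sequences with norm $\sup\tau^{-j}|w_j|$, the left side of (5-3) is a $C^1$ function of $(\epsilon,w)$ near the origin, where it vanishes. Its derivative with respect to $w$ there is $(w_j)\mapsto(w_{j+1}-Aw_j)$. This has the bounded right inverse
$$(h_j)\mapsto\Big(\sum_{i<j}A^{j-1-i}\pi_-h_i-\sum_{i\ge j}A^{j-1-i}\pi_+h_i\Big),$$
the negative powers being taken on the range of $\pi_+$. The implicit function theorem gives, for every small $\epsilon>0$, a solution with $|w_j|\le C\epsilon\tau^j$.

Start the method from $\epsilon$ and $w_0$. The method commutes with the change of variables $U$. Hence, after $jp$ steps, its state is the one described by $\lambda^j\epsilon$ and $w_j$, rotated by $U^j$. It follows that $\|H_k-G^{-1}\|\le C\epsilon|\lambda|^{k/p}$, and that $e_{k+1}/e_k$ lies between two positive multiples of $|\lambda|^{k/p}$. Therefore $\log e_k=\frac{k^2}{2p}\log|\lambda|+O(k)$. ∎

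*Proof of Theorem 3.* It suffices to construct cycles in an invariant subspace of $G$, extending $U$ by the identity.

*A cycle in three dimensions.* Take a three-dimensional invariant subspace on which $G$ is not scalar, with an orthonormal basis $v_0,v_1,v_2$. Indices are taken modulo 3. Let $\hat u_i=G^{1/2}v_i/|G^{1/2}v_i|$, and let $s_i$ be the dual basis, so that $\hat u_i^Ts_j=\delta_{ij}$. Then $Gs_i$ is parallel to $\hat u_i$, and the $s_i$ are conjugate.

Put $\chi_i=\hat u_i^T\hat u_{i+1}$, so that $|\chi_i|<1$, and let $Z_i$ have columns $s_i,s_{i+1}$. Since $\hat u_i=s_i+\chi_is_{i+1}+\chi_{i-1}s_{i+2}$, we have

$$P(s_i)Z_i=Z_{i+1}A_i,\qquad A_i=\begin{pmatrix}-\chi_i&1\\-\chi_{i-1}&0\end{pmatrix}.\tag{5-4}$$

Define
$$\Pi_i=A_{i+2}A_{i+1}A_i,\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad S_i=\Pi_i\Omega-\Omega\Pi_i^T.$$
The matrix $S_i$ is symmetric, and its off-diagonal element is

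$$d_i=\chi_i^2+\chi_{i-1}^2-\chi_{i+1}^2-\chi_0\chi_1\chi_2.\tag{5-5}$$

From $A_i\Pi_i=\Pi_{i+1}A_i$ and $A_i\Omega A_i^T=\chi_{i-1}\Omega$ we get $A_iS_iA_i^T=\chi_{i-1}S_{i+1}$.

Suppose that all $\chi_i$ and $d_i$ are nonzero, and start from $\hat F_0=Z_0S_0Z_0^T$. Each $\hat F_i$ is then a nonzero multiple of $Z_iS_iZ_i^T$. Since $Z_i^T\hat u_i=(1,0)^T$, (5-1) holds with $b_i$ a nonzero multiple of $d_i$. We have a cycle with $p=3$, $U=I$ and $\lambda=\chi_0\chi_1\chi_2$.

The six quantities $\chi_i,d_i$ are analytic functions of the basis on the connected group $SO(3)$. Let $v_i,v_{i+1}$ be the normalized sum and difference of two unit eigenvectors with different eigenvalues. Then $\chi_i\ne0$, the other two $\chi$'s vanish, and each $d_j$ equals $\pm\chi_i^2$. So none of the six functions vanishes identically, and some basis makes them all nonzero. This proves (a).

For $G=I+\frac{\kappa-1}3\mathbf 1\mathbf 1^T$ on $\mathbb R^3$, where $\mathbf 1=(1,1,1)^T$, the coordinate basis gives $\chi_i=\chi=(\kappa-1)/(\kappa+2)$ and $d_i=\chi^2-\chi^3\ne0$. Lemma 1 gives the limit $\chi^{1/2}$, which is the first assertion of (b).

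*A cycle in $4m$ dimensions.* Let $m=\lfloor N/4\rfloor$, $\lambda=\omega^{1/m}$ and $t=\lambda^2$. Let $B$ be the upper bidiagonal matrix of order $m$ with
$$B_{ii}=t^{i-1},\qquad B_{i,i+1}=\sqrt{t^{i-1}(t^i-t^m)},$$
and let $D_0=\operatorname{diag}(\omega,1,\dots,1)$. Then

$$BD_0^2B^T=t\,B^TB.\tag{5-6}$$

Indeed, both sides are tridiagonal, with first diagonal element $t$, remaining diagonal elements $t^{2i-2}+t^{2i-1}-t^{m+i-1}$, and off-diagonal elements $t^iB_{i,i+1}$. (This is a self-similar step of Rutishauser's quotient-difference scheme.) Consequently $O=\lambda^{-1}D_0B^TB^{-1}$ is orthogonal.

Let $w$ be the first coordinate vector of $\mathbb R^{2m}$, and put
$$X=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\quad V=\begin{pmatrix}0&O\\I&0\end{pmatrix},\quad D=I-(1-\omega)ww^T,\quad S=I-2ww^T.$$
Multiplication gives

$$DXD=\lambda VXV^T,\qquad Xw=Vw,\qquad w^TVw=0.\tag{5-7}$$

Now take, with blocks of order $2m$,
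$$G=\begin{pmatrix}(1+\omega)I&0\\0&(1-\omega)I\end{pmatrix},\quad Z=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1-\omega}\,I\\ \sqrt{1+\omega}\,I\end{pmatrix},\quad U=\begin{pmatrix}SV&0\\0&V\end{pmatrix},$$
and set $\hat F_0=ZXZ^T$, $s_0=Zw$. Since $Z^TGZ=Z^TG^2Z=(1-\omega^2)I$, we find
$$P(s_0)Z=Z-GZww^T=\operatorname{diag}(S,I)\,ZD.$$
By (5-7), $P(s_0)\hat F_0P(s_0)=\lambda U\hat F_0U^T$. Also $s_1=Us_0=ZVw$ is conjugate to $s_0$, and $\hat F_0Gs_0=(1-\omega^2)s_1$. This is a cycle of length one, and Lemma 1 gives the limit $\omega^{1/(2m)}$.

In both constructions for (b), any remaining eigenvalues of $G$ are chosen between the extreme ones. ∎

Let $\Gamma(N,\kappa)$ be the supremum of $\limsup e_k^{1/k^2}$ over all regular runs on functions satisfying (3-1), with the given $N$ and $\kappa$.

**COROLLARY.** *For all $N\ge3$ and $\kappa>1$,*

$$\omega^{5/(2(N-2))}\le\Gamma(N,\kappa)\le\omega^{1/(4(N-2))}.\tag{5-8}$$

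*In three variables,*

$$\frac{\kappa-1}{\kappa+2}\le\Gamma(3,\kappa)^2\le\frac{\kappa-1}{\sqrt{\kappa^2+1}}.\tag{5-9}$$

*Moreover, on a positive-definite quadratic with $N\ge3$, a constant positive-definite weight gives finite termination for every $x_0$ and every $H_0\succ0$ if and only if it is a multiple of $G^{-1}$.*

*Proof.* The bounds follow from Theorems 2 and 3. For the left side of (5-8), use $N-2\le5\lfloor N/4\rfloor$ when $N\ge4$, and $(\kappa-1)/(\kappa+2)=2\omega/(3-\omega)\ge\omega^2$ when $N=3$.

If $M$ is a multiple of $G^{-1}$, then (1-3) is the BFGS correction, which preserves positive definiteness [4]. Every step is adapted, and Theorem 1 applies. Otherwise $\kappa>1$, and Theorem 3(a) applies. ∎

**6. Conclusions.** With exact searches, Greenstadt's two formulas behave differently. Var I terminates on quadratics. For $N\ge3$, the slowest regular runs of Var II gain a number of digits of order $k^2\log(1/\omega)/N$ in $k$ steps. Since $\theta\le e^{-1/\kappa}$, each regular run reaches accuracy $\epsilon$ within
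$$(1+o(1))\sqrt{2(N-2)\,\kappa\log(1/\epsilon)}$$
steps as $\epsilon\to0$.

These estimates are asymptotic, and do not bound the length of the initial phase. We have not closed the factor of ten between the exponents in (5-8), nor decided whether the alternative $\det H_k\to0$ in the Proposition can occur.

## APPENDIX

**Proof of the Rate for a Constant Weight**

The idea is that, whenever $\rho_k$ is not very small, the next two projections shrink a volume associated with $F_k$ by a fixed factor. This can happen only a limited number of times. We need two lemmas. The first is an inequality of Kantorovich type for a two-step Gauss–Seidel sweep.

**LEMMA 2.** *If $s_0,s_1\ne0$ and $s_0^TGs_1=0$, then $|P(s_1)P(s_0)v|\le\theta|v|$ for every $v$ in the plane of $s_0$ and $s_1$.*

*Proof.* Scale $G$ so that $\|G-I\|=\omega$, and the $s_i$ so that $s_i^TGs_i=1$. The matrix $K=(s_i^TG^2s_j)$ is a compression of $G$, so
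$$K=I+\Delta,\qquad \Delta=\begin{pmatrix}a&b\\b&d\end{pmatrix},\qquad\|\Delta\|\le\omega.$$
For $v=\xi_0s_0+\xi_1s_1$, the inequality $|v-Gv|^2\le\omega^2|v|^2$ reads

$$(1-\omega^2)|v|^2\le\xi^T(I-\Delta)\xi.\tag{A1}$$

Adding the decreases caused by the two projections gives

$$|v|^2-|P(s_1)P(s_0)v|^2=\frac{\xi_0^2}{1+a}+\frac1{1+d}\Big(\xi_1-\frac{b\xi_0}{1+a}\Big)^2=\xi^T\tilde K^{-1}\xi,\tag{A2}$$

where $\tilde K=K+\operatorname{diag}(0,\,b^2/(1+a))$.

We claim that $b^2(1-d)/(1+a)\le\omega^2$. If $a+d\ge0$, this follows from $b^2\le\omega^2$. If $a+d<0$, use $b^2\le(\omega+a)(\omega+d)$ and $(\omega+a)/(1+a)\le(\omega-d)/(1-d)$. These give the bound $\omega^2-d^2$.

The claim says that $\operatorname{diag}(0,b^2/(1+a))\preceq\omega^2(I-\Delta)^{-1}$. Since also $K\preceq(I-\Delta)^{-1}$, we obtain $\tilde K^{-1}\succeq(I-\Delta)/(1+\omega^2)$. By (A1), the quantity (A2) is at least
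$$\frac{1-\omega^2}{1+\omega^2}|v|^2=(1-\theta^2)|v|^2.\qquad∎$$

Let $\Lambda_j(X)$ be the product of the $j$ largest singular values of $X$, with $\Lambda_0=1$ and $\Lambda_{N+1}=0$. It is the norm of the exterior power $\wedge^jX$, and is therefore submultiplicative.

**LEMMA 3.** *Let $X$ be symmetric, $\|T\|\le1$, $|u|=1$, $Xu\ne0$, and $v=Xu/|Xu|$. Then, for $0\le j\le N$,*
$$\Lambda_j(TXT^T)\le|Tv|^2\Lambda_j(X)+\frac{2\Lambda_{j+1}(X)}{|Xu|}.$$

*Proof.* For $j=0$ this follows from $|Xu|\le\Lambda_1(X)$. For $j\ge1$, write $\bar X=\wedge^jX$ and $\bar T=\wedge^jT$. Let $\Pi$ be the orthogonal projector onto the $j$-vectors of the form $v\wedge w'$. For every $j$-vector $w$,
$$|Xu|\,|(I-\Pi)\bar Xw|=|Xu\wedge\bar Xw|=|(\wedge^{j+1}X)(u\wedge w)|\le\Lambda_{j+1}(X)|w|.$$
Thus $(I-\Pi)\bar X$ and its transpose have norm at most $\Lambda_{j+1}(X)/|Xu|$.

An element of the range of $\Pi$ can be written $v\wedge w'$ with $|w'|=|v\wedge w'|$, whence $\|\bar T\Pi\|\le|Tv|$. The result follows on multiplying
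$$\bar X=\Pi\bar X\Pi+(I-\Pi)\bar X+\Pi\bar X(I-\Pi)$$
by $\bar T$ on the left and $\bar T^T$ on the right. ∎

*Proof of Theorem 2.* Throughout, $k$ is large, and $C,c$ denote positive constants depending only on $f$ and the run. Put $q_k=|g_{k+1}|/|y_k|$. Strong convexity near $x^*$ and the exact search give $f(x_{k+1})\le f(x_k)$. Together with (3-1), this yields

$$e_{k+1}\le Ce_k,\qquad e_{k+1}\le Cq_ke_k,\qquad \sigma_k^Ty_k\ge c|\sigma_k||y_k|,\qquad|z_k|\le Ce_k^\nu.\tag{A3}$$

*Step 1. Superlinear convergence.* This step follows the usual pattern of [7]. With $t_k=1-1/\alpha_k$, (1-1) and (1-2) give

$$H_kg_{k+1}=t_k\sigma_k-r_k,\qquad g_{k+1}=t_ky_k+(t_k-1)H_k^{-1}r_k.\tag{A4}$$

Multiplying the second equation by $\sigma_k^T$ gives $|t_k|\le C\rho_k|t_k-1|$. Hence, whenever $\rho_k$ is below a fixed threshold, $|t_k|\le C\rho_k$ and

$$q_k\le C\rho_k.\tag{A5}$$

By (A3), $e_{k+1}\le C\rho_ke_k$, whether or not $\rho_k$ is below the threshold.

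Now $\|P_kF_kP_k\|_F^2\le\|F_k\|_F^2-|F_ku_k|^2$. Since $F_k$ is bounded, (3-5) gives
$$\|F_{k+1}\|_F^2\le\|F_k\|_F^2-\rho_k^2+C|z_k|.$$
As $z_k\to0$, the arithmetic means of the $\rho_k^2$ tend to zero. So do their geometric means, and thus $e_k^{1/k}\to0$. By (A3), $|z_k|^{1/k}\to0$. Summing the last display again gives $\sum\rho_k^2<\infty$. In particular (A5) holds for all large $k$, and $q_k\to0$.

*Step 2. The plane of two successive steps.* Let $\mathcal S_k$ be the span of $\sigma_k,\sigma_{k+1}$, and let $T_k=P_{k+1}P_k$. From $H_{k+1}y_k=\sigma_k$ and (1-1) we have $y_k^T\sigma_{k+1}=0$. By (A3), the lines of $\sigma_k$ and $\sigma_{k+1}$ meet at an angle bounded away from zero.

Along any subsequence on which their directions converge, the limits $s_0,s_1$ are conjugate and $T_k\to P(s_1)P(s_0)$. Lemma 2 therefore gives

$$|T_kv|\le(\theta+o(1))|v|\qquad\text{uniformly for }v\in\mathcal S_k.\tag{A6}$$

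By (A4), $r_k=t_k\sigma_k-H_{k+1}g_{k+1}+E_kg_{k+1}$. The first two terms lie in $\mathcal S_k$, and the third has length at most $\sqrt2\,q_k|r_k|$. Hence

$$|T_kr_k|\le(\theta+o(1))|r_k|.\tag{A7}$$

We shall also need to know when $\mathcal S_k$ is nearly orthogonal to $u_{k-1}$. We already have $u_{k-1}^T\sigma_k=0$. Further,
$$y_{k-1}^TH_{k+1}g_{k+1}=\sigma_{k-1}^Ty_k+y_{k-1}^TE_kg_{k+1},$$
$$\sigma_{k-1}^Ty_k=\sigma_{k-1}^Ty_k-y_{k-1}^T\sigma_k=|y_{k-1}||y_k|\,(z_{k-1}^Tu_k-u_{k-1}^Tz_k).$$
Since $|H_{k+1}g_{k+1}|\ge c|g_{k+1}|$, it follows that

$$\frac{|u_{k-1}^T\sigma_{k+1}|}{|\sigma_{k+1}|}\le C\Big(\rho_k+\frac{|z_{k-1}|+|z_k|}{q_k}\Big).\tag{A8}$$

*Step 3. Convergence of the matrices.* Fix $\gamma\in(\theta^2,1)$. For small $\delta>0$, put $\ell=\log(1/\delta)$ and $\eta=\delta/\ell$. Let $k_0$ be the least integer with
$$k_0\ge\sqrt\ell,\qquad\sum_{j\ge k_0-1}|z_j|\le\delta^2.$$
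Because $|z_j|^{1/j}\to0$, we have $k_0=o(\ell)$, while $k_0\to\infty$. In this step and the next, $o(1)$ refers to $\delta\to0$ and is uniform in $k\ge k_0$.

Define $X_{k_0-1}=F_{k_0-1}$ and $X_{k+1}=P_kX_kP_k$. By (3-5),

$$\|X_k-F_k\|\le\sqrt2\,\delta^2,\qquad\big|X_ku_k+r_k/|y_k|\big|\le3\delta^2.\tag{A9}$$

Suppose that $k\ge k_0$ and $\rho_k\ge c\delta$. By (A9) and (A7), $|X_ku_k|\ge c\delta/2$, and the unit vector $v$ along $X_ku_k$ satisfies $|T_kv|\le\theta+o(1)$. Since $X_{k+2}=T_kX_kT_k^T$ and $\eta/\delta\to0$, Lemma 3 gives

$$\eta^{-j}\Lambda_j(X_{k+2})\le(\theta^2+o(1))\,\eta^{-j}\Lambda_j(X_k)+o(1)\,\eta^{-j-1}\Lambda_{j+1}(X_k).\tag{A10}$$

For $J\le N$, introduce
$$\Psi_k^J=\max_{0\le j\le J}\eta^{-j}\Lambda_j(X_k).$$
This is nonincreasing in $k$, and $1\le\Psi_k^J\le C\eta^{-J}$. Counting even and odd indices separately, we see that

$$\#\{k\ge k_0:\Psi_{k+2}^J\le\gamma\Psi_k^J\}\le\frac{2\log\big(\Psi_{k_0}^J/\inf_k\Psi_k^J\big)}{\log(1/\gamma)}.\tag{A11}$$

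Take $J=N$. For small $\delta$, (A10) shows that every $k\ge k_0$ with $\rho_k\ge\delta$ is counted in (A11). Therefore
$$\#\{k:\rho_k\ge\delta\}=O(\log(1/\delta)).$$
Integration with respect to $\delta$ gives $\sum\rho_k<\infty$. By (3-5), $\sum\|E_k\|<\infty$, and $F_k$ has a limit $F_\infty$, of rank $N-n$.

*Step 4. A sharper count.* Now take $J=N-2$, and let $k\ge k_0$ satisfy $q_k\ge\delta$. By (A5), $\rho_k\ge c\delta$. Hence (A10) bounds the terms of $\Psi_{k+2}^J$ with $j<J$ by $(\theta^2+o(1))\Psi_k^J$.

It remains to treat $j=J$. The right side of (A8) is at most $C(\rho_k+\delta)=o(1)$. Thus $P_{k-1}\mathcal S_k$ is a plane orthogonal to $u_{k-1}$ on which, by (A6), $T_k$ has norm at most $\theta+o(1)$.

The contraction $T_kP_{k-1}$ also annihilates $u_{k-1}$, so it has norm at most $\theta+o(1)$ on a subspace of dimension three. By the minimax principle its $(N-2)$th singular value is at most $\theta+o(1)$, and so is $\Lambda_J(T_kP_{k-1})$. Since $X_k=P_{k-1}X_kP_{k-1}$, we obtain
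$$\Lambda_J(X_{k+2})\le(\theta^2+o(1))\Lambda_J(X_k).$$
For small $\delta$, therefore, every $k\ge k_0$ with $q_k\ge\delta$ is counted in (A11).

Put $n'=\max(n-2,0)$ and $j_0=J-n'$. Then $0\le j_0\le N-n$, so $\Lambda_{j_0}(F_\infty)>0$. By (A9) and monotonicity, $\inf_k\Psi_k^J\ge c\eta^{-j_0}$ for small $\delta$. Now (A11), together with $k_0=o(\ell)$ and $\log(1/\eta)\sim\ell$, yields

$$\#\{k:q_k\ge\delta\}\le\Big(\frac{2n'}{\log(1/\gamma)}+o(1)\Big)\log(1/\delta).\tag{A12}$$

*Step 5. The rate.* Choose $A>2n'/\log(1/\gamma)$. By (A12) there is an $A'$ such that
$$\#\{k:q_k\ge\delta\}\le A\log(1/\delta)+A'\qquad(0<\delta\le1).$$
Fix $k_1$ beyond which (A3) holds and $q_k\le1$. The $i$th largest of $q_{k_1},\dots,q_{k-1}$ is then at most $\exp(-(i-A')/A)$. Multiplying the inequalities $e_{j+1}\le Cq_je_j$, we get
$$\log e_k\le-\frac{k^2}{2A}+O(k).$$
If $n'=0$, let $A\to0$. Otherwise let $A$ decrease to $2n'/\log(1/\gamma)$, and then $\gamma$ to $\theta^2$. The result is
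$$\limsup e_k^{1/k^2}\le\theta^{1/(2n')}.$$
Since $n'\le N-2$ and $\theta^2\le\omega$, the theorem follows. ∎

*Proof of part* (b) *of the Proposition.* On a quadratic, (3-5) shows directly that $F_k$ is bounded and $\sum\rho_k^2<\infty$. Let $\mu_k$ be the least singular value of $H_k$. If $\det H_k\not\to0$, there is a $\mu>0$ such that $\mu_k\ge2\mu$ infinitely often. Put $\mathcal K=\{k:\mu_k\ge\mu\}$.

The proofs of (A5) and (A7) use a bound for $H_k^{-1}$ only at the index $k$ concerned. On a quadratic they do not use the convergence of $x_k$. They therefore hold as $k\to\infty$ in $\mathcal K$. The quantity $\Psi_k^N$ is nonincreasing at every index, so Step 3 gives $\sum_{k\in\mathcal K}\rho_k<\infty$.

Choose $k_1$ such that
$$\mu_{k_1}\ge2\mu,\qquad\sqrt2\sum_{k\in\mathcal K,\ k\ge k_1}\rho_k<\mu.$$
Since $|\mu_{k+1}-\mu_k|\le\sqrt2\rho_k$, induction shows that every $k\ge k_1$ lies in $\mathcal K$. Thus $H_k^{-1}$ is eventually bounded. Finally, $e_{k+1}\le C\rho_ke_k$ and $\rho_k\to0$ give $x_k\to x^*$. ∎

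---

1. J. GREENSTADT, "Variations on variable-metric methods" (with an appendix by Y. Bard), *Math. Comp.*, v. 24, 1970, pp. 1–22.
2. R. FLETCHER & M. J. D. POWELL, "A rapidly convergent descent method for minimization," *Comput. J.*, v. 6, 1963, pp. 163–168.
3. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.
4. D. GOLDFARB, "A family of variable-metric methods derived by variational means," *Math. Comp.*, v. 24, 1970, pp. 23–26.
5. T. G. KOLDA, D. P. O'LEARY & L. NAZARETH, "BFGS with update skipping and varying memory," *SIAM J. Optim.*, v. 8, 1998, pp. 1060–1083.
6. J. BOURHIS, O. CORDELIER, J.-P. DUSSAULT, O. MOUHTAL & D. ORBAN, "Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems," arXiv:2605.23761, 2026.
7. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
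8. J. E. DENNIS, JR. & R. B. SCHNABEL, "Least change secant updates for quasi-Newton methods," *SIAM Rev.*, v. 21, 1979, pp. 443–459.
9. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," arXiv:2003.09174, 2020.
10. Q. JIN & A. MOKHTARI, "Non-asymptotic superlinear convergence of standard quasi-Newton methods," arXiv:2003.13607, 2020.
11. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.
12. R.-P. GE & M. J. D. POWELL, "The convergence of variable metric matrices in unconstrained optimization," *Math. Programming*, v. 27, 1983, pp. 123–143.
13. P. T. BOGGS & J. W. TOLLE, *Convergence Properties of a Class of Rank-Two Updates*, NISTIR 4554, National Institute of Standards and Technology, 1991.
14. W. BURMEISTER, "Die Konvergenzordnung des Fletcher-Powell-Algorithmus," *Z. Angew. Math. Mech.*, v. 53, 1973.
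15. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231–235.
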